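# Exact and Approximate Data-Driven Output Regulation of Linear Systems with Unknown Order and Unknown Exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies error-feedback output regulation of a continuous-time linear plant that is stabilizable, detectable and non-resonant with its exosystem. The design uses one record of the input and the error, of arbitrary length, and no bound on the plant order. An input with as many independent jumps as input channels replaces the usual rank condition on the data. With exact data, the exosystem may also be unknown. The controller then regulates all exosystem modes excited in the experiment and attains the full-information optimal transient cost for its steady state. Suppose next that the recording error has a known and sufficiently small bound $\delta$. If the minimal polynomial of the exosystem is known, regulation remains exact and the excess cost is $O(\delta^2)$. If it is unknown, the steady-state error gain on the excited modes is $O(\delta^k)$ for any prescribed $k$. The admissible noise level depends on the system. We show that this dependence, and the loss of exactness in the last case, are unavoidable for linear time-invariant controllers.

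## I. Introduction

Value iteration (VI) allows a linear quadratic regulator (LQR) to be learned without an initial stabilizing gain [1]. Reference [2] extended it to output feedback by filtering the input and the output, and [3] recast this extension as a state-feedback problem for an auxiliary system. For multi-output plants the filtered signals are linearly dependent, so the usual rank conditions fail. References [4], [5] and [6] overcame this difficulty for plants of known order, and [6] listed unknown order as future work. Stabilization from noisy data was studied in [7] and [8] for a prescribed model structure.

The output regulation problem also requires the tracking and rejection of signals generated by an exosystem. Lin and Huang [9] solved it by output-based VI for stabilizable and observable plants. Their design uses the plant order and the minimal polynomial of the exosystem. It measures both the output and the error, assumes a rank condition on quadratic data, and neglects the observer transient. Their relation to the state-feedback LQR is implemented only when no disturbance enters the state equation. Reference [10] treated the transient exactly for minimal plants with a uniform observability index and known frequencies.

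The closest result is that of Dinh, Peregudin, Borisov and Zhivitskii [11], who recovered the full-information optimal policy by resetting the controller state. They assumed a square minimal plant, known order and frequencies, a rank condition and exact data, and they left a guarantee for noisy data open. Unknown frequencies can be treated by adaptive control, as in [12] for a known plant. Here we seek a fixed linear controller.

For stabilizable, detectable and non-resonant plants, we obtain the following results.

1. From exact input and error data, we solve the regulation problem for all excited exosystem modes, with no knowledge of the plant order or the exosystem. One explicit input works for all such systems on any interval (Lemma 1 and Theorem 2).
2. The same algorithm tolerates sufficiently small recording errors with a known bound $\delta$. Regulation is exact if the minimal polynomial of the exosystem is known. Otherwise the steady-state error gain on the excited modes is $O(\delta^k)$ (Theorem 2).
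3. With exact data, the controller attains the full-information optimal cost for its steady state. With small noise and a known minimal polynomial, the excess cost is $O(\delta^2)$ (Theorem 3). This gives a small-noise answer to the question in [11].
4. We characterize the inputs that work for all systems, and prove two limitations of any linear time-invariant design from noisy data (Theorem 4).

The method is indirect, since it estimates a nonminimal model before applying VI. Several ingredients are borrowed. The use of filter and exosystem modes as extra regressors follows [10]. The forwarding gain and the initialization of the internal model follow [11]. Laguerre filters are standard in identification [13], and our excitation argument is in the spirit of [14]. That least-norm predictors have stable extraneous roots is known in discrete time [15], [16]. We prove a continuous-time form of this property and use it to isolate the exosystem.

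Section II formulates the problem, and Section III constructs the auxiliary system. Sections IV, V and VI treat regulation, optimality and limitations. Section VII gives an example, and Section VIII closes the paper.

**Notation.** $\bar{\mathbb C}_+$ is the closed right half-plane, $|w|_P=w^TPw$, and $\dagger$ denotes the pseudoinverse. $D=d/dt$ is taken in the sense of distributions. $\chi_A$ is the characteristic polynomial of $A$. Companion matrices carry their coefficients in the last row, and $g$ is the last unit vector. Constants in $O(\cdot)$ may depend on the system, the experiment and the design parameters, but not on $\delta$ or the recording error.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

Consider
$$\dot x=Ax+Bu+Ev,\qquad \dot v=Sv,\qquad e=Cx+Fv, \tag{1}$$
with $x\in\mathbb R^n$, $v\in\mathbb R^q$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. Only $u$ and $e$ are measured. The matrices and the dimensions $n,q$ are unknown. Let $G(s)=C(sI-A)^{-1}B$, let $\mu_S$ be the minimal polynomial of $S$, and let $d=\deg\mu_S$. We call (1) *admissible* if the following hold.

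**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

**Assumption 2.** All roots of $\mu_S$ lie in $\bar{\mathbb C}_+$.

**Assumption 3.** At every root $\lambda$ of $\mu_S$,
$$\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}=n+p. \tag{2}$$

We use a standard reduction [17]. Put $A_e=\begin{bmatrix}A&E\\0&S\end{bmatrix}$ and $C_e=[C\ \ F]$. Let $\mathcal U$ be the part of the unobservable subspace of $(C_e,A_e)$ that belongs to eigenvalues in $\bar{\mathbb C}_+$. By Assumption 1, $\mathcal U\cap\{v=0\}=\{0\}$. Factoring out $\mathcal U$ therefore gives a system of the form (1) with the same $A,B,C$ and the same signals $u,e$. Its exosystem is still annihilated by $\mu_S$. Thus we may assume that $(C_e,A_e)$ is detectable. We keep $\mu_S$ and $d$ unchanged.

An experiment applies $u\in L_2[0,T]$, where $T>0$, from arbitrary $x(0)$ and $v(0)$. The designer receives a record $(\tilde u,\tilde e)$ and a number $\delta\in[0,1)$ such that
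$$\|(\tilde u-u,\ \tilde e-e)\|_{L_2[0,T]}\le\delta .$$
The loop is closed at time $T$, and $e$ is measured exactly from then on.

**Definition 1.** The input is *exciting of order $r$* if no nonzero polynomial row $a(s)$ of degree less than $r$ satisfies $a(D)u=0$ on $(0,T)$.

**Lemma 1.** A piecewise constant input whose jumps in $(0,T)$ span $\mathbb R^m$ is exciting of every order.

*Proof:* Let $u$ jump by $w_i$ at $t_i$, and let $a=\sum_ja_js^j$. For $j\ge1$, the coefficient in $a(D)u$ of the $(j-1)$th derivative of the Dirac mass at $t_i$ is $a_jw_i$. Hence $a(D)u=0$ forces $a_j=0$ for $j\ge1$. Then $a_0u=0$, so $a_0w_i=0$ for all $i$, and $a_0=0$. $\square$

Let $\mu_v$ be the monic polynomial of least degree with $\mu_v(S)v(0)=0$. It divides $\mu_S$ and describes the modes excited in the experiment. We distinguish two cases.

- **Case K:** $\mu_S$ is known, and we put $\mu_\star=\mu_S$.
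- **Case U:** nothing is known about $S$, and we put $\mu_\star=\mu_v$.

Let $\mathcal E=\ker\mu_\star(S)$. This subspace is $S$-invariant and contains $v(0)$. It is the whole exosystem space in Case K. The same holds in Case U unless $v(0)$ lies in one of finitely many proper subspaces, namely the proper kernels of $f(S)$ with $f\mid\mu_S$.

**Problem 1.** From the record, find a linear time-invariant error-feedback controller that makes the closed loop exponentially stable for $v=0$, and gives $e(t)\to0$ for all initial states with $v$ in $\mathcal E$.

### B. Existing Results

The next lemma collects standard LQR facts [18], [19].

**Lemma 2.** Let $(A,B)$ be stabilizable, $(C,A)$ detectable, and $Q,R>0$. Then
$$A^TP+PA+C^TQC-PBR^{-1}B^TP=0$$
has a unique solution $P\ge0$. The gain $K=-R^{-1}B^TP$ makes $A+BK$ Hurwitz and depends smoothly on $(A,B,C)$. Along $\dot x=Ax+Bu$, every input of finite cost satisfies
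$$\int_T^\infty(|Cx|_Q+|u|_R)\,dt=|x(T)|_P+\int_T^\infty|u-Kx|_R\,dt. \tag{3}$$
The value matrix for the horizon $t$ with zero terminal cost converges exponentially to $P$ as $t\to\infty$.

Fix any step $h>0$. The value matrices for the horizons $jh$ are generated by
$$P_{j+1}=(\Phi_{21}+\Phi_{22}P_j)(\Phi_{11}+\Phi_{12}P_j)^{-1},\quad P_0=0,\quad \Phi=\exp\left(h\begin{bmatrix}-A&BR^{-1}B^T\\ C^TQC&A^T\end{bmatrix}\right).$$
This value iteration converges geometrically. With $R$ fixed, we write $K=\mathrm{VI}(A,B,C,Q)$ for the limit gain.

The *internal model* of a monic polynomial $f$ is $G_1=I_p\otimes\beta$, $G_2=I_p\otimes g$, where $\beta$ is the companion matrix of $f$. It is absent if $f=1$.

**Lemma 3.** (i) Let $(A,B)$ be stabilizable, and let the roots of $f$ lie in $\bar{\mathbb C}_+$ and satisfy (2). Then $\left(\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\begin{bmatrix}B\\0\end{bmatrix}\right)$ is stabilizable.

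(ii) For any $f$ of positive degree, $ZS=G_1Z+G_2V$ implies $V=Z_1f(S)$, where $Z_1$ collects the first row of each of the $p$ blocks of $Z$.

*Proof:* Part (i) is Lemma 1.26 of [20]. For part (ii), each row of a block after the first equals the preceding row times $S$. Substituting these relations into the last equation of the block gives the claim. $\square$

### C. Two Elementary Facts

If $\dot x=Ax+Bu$ and a polynomial $\varphi$ satisfies $\varphi(A)=0$, then $N(s)=\varphi(s)(sI-A)^{-1}B$ is a polynomial matrix of degree less than $\deg\varphi$, and
$$\varphi(D)x=N(D)u. \tag{4}$$

Let $\pi(A,B)$ be the monic polynomial whose roots, with multiplicity, are the uncontrollable eigenvalues of $(A,B)$ in $\bar{\mathbb C}_+$. Thus $\pi(A,B)=1$ means stabilizability.

**Lemma 4.** Let $HA_1=A_2H$ and $HB_1=B_2$. If $A_1$ is Hurwitz on $\ker H$ and $A_2$ is Hurwitz modulo $\operatorname{im}H$, then $\pi(A_1,B_1)=\pi(A_2,B_2)$.

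*Proof:* The map $H$ intertwines the spectral projections of $A_1$ and $A_2$ for $\bar{\mathbb C}_+$. By hypothesis it is a bijection between their ranges. Hence the projected pairs are similar, and $\pi$ depends only on these pairs. $\square$

## III. Auxiliary System by Least-Norm Regression

### A. Construction

Fix $\alpha>0$ and an integer $\ell\ge1$. Let $\mathcal A\in\mathbb R^{\ell\times\ell}$ be lower triangular, with $-\alpha$ on the diagonal and $-2\alpha$ everywhere below it. Let $b=\sqrt{2\alpha}\,[1,\dots,1]^T$ and $\Lambda(s)=(s+\alpha)^\ell$. The entries of $(sI-\mathcal A)^{-1}b$ are the Laguerre functions $\sqrt{2\alpha}\,(s-\alpha)^{j-1}/(s+\alpha)^j$. They form a basis of the strictly proper fractions with denominator $\Lambda$, so $(\mathcal A,b)$ is controllable.

We describe the construction with $(u,e)$, which is replaced by $(\tilde u,\tilde e)$ for a noisy record. Define
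$$\dot\zeta=A_f\zeta+B_\zeta u+E_\zeta e,\qquad\zeta(0)=0, \tag{5}$$
where $A_f=I_{m+p}\otimes\mathcal A$ and $[B_\zeta\ \ E_\zeta]=I_{m+p}\otimes b$. Since $\mathcal A+\mathcal A^T=-bb^T$,
$$A_f+A_f^T=-B_\zeta B_\zeta^T-E_\zeta E_\zeta^T. \tag{6}$$

Let $\mu$ be monic with $\mu(-\alpha)\neq0$. Let $\hat S$ be its companion matrix and $\hat v(t)=e^{\hat St}g$, both absent if $\mu=1$. Put $A_o=I_p\otimes\mathcal A^T$ and $C_\eta=I_p\otimes b^T$, and solve
$$J_\ell=\min_{\theta,\eta_0,\hat F}\ \int_0^T\|e-\theta\zeta-C_\eta e^{A_ot}\eta_0-\hat F\hat v\|^2dt+\delta\|\theta\|_F^2 . \tag{7}$$
If $\delta=0$, we take the minimizer with the least $\|\theta\|_F$.

Let $\mathcal N\subset L_2[0,T]$ be the kernel of $(\Lambda\mu)(D)$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$, applied componentwise. The map $(\eta_0,\hat F)\mapsto C_\eta e^{A_ot}\eta_0+\hat F\hat v$ is a bijection onto $\mathcal N^p$. Hence, with $\Sigma=\int_0^T(\Pi\zeta)(\Pi\zeta)^Tdt$ and $\Gamma=\int_0^T(\Pi e)(\Pi\zeta)^Tdt$,
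$$\theta=\Gamma(\Sigma+\delta I)^\dagger, \tag{8}$$
and $\theta$ determines $(\eta_0,\hat F)$ uniquely.

Partition $\theta$ into $1\times\ell$ blocks $\theta_{ij}$. Let $[B_\eta\ \ L_\eta]\in\mathbb R^{p\ell\times(m+p)}$ have $\theta_{ij}^T$ as its $(i,j)$ block. Then
$$C_\eta(sI-A_o)^{-1}[B_\eta\ \ L_\eta]=\theta(sI-A_f)^{-1}[B_\zeta\ \ E_\zeta]. \tag{9}$$
Consequently the observer
$$\dot\eta=A_o\eta+B_\eta u+L_\eta e,\qquad\eta(0)=\eta_0, \tag{10}$$
satisfies $C_\eta\eta=\theta\zeta+C_\eta e^{A_ot}\eta_0$. With $A_\eta=A_o+L_\eta C_\eta$, our *auxiliary system* is
$$\dot\eta=A_\eta\eta+B_\eta u+L_\eta\hat F\hat v,\qquad e=C_\eta\eta+\hat F\hat v. \tag{11}$$
The pair $(C_\eta,A_\eta)$ is observable because $(C_\eta,A_o)$ is.

### B. Exact Data

In this subsection $\delta=0$ and $\mu\mid\mu_S$. Put $\mu'=\mu_v/\gcd(\mu_v,\mu)$.

**Lemma 5.** If $\ell\ge n+\deg\mu'$, then $J_\ell=0$.

*Proof:* Let $a=\chi_A\mu'(s+\alpha)^{\ell-n-\deg\mu'}$ and $N=aG$. Apply (4) to the plant with $\varphi=\chi_A$ and inputs $(u,v)$. Since $(\mu\mu')(D)v=0$, we obtain
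$$\mu(D)\big(a(D)e-N(D)u\big)=0 .$$
Both $N$ and $\Lambda-a$ have degree less than $\ell$. So we can choose $\theta$ such that the right side of (9) is $[N\ \ (\Lambda-a)I_p]/\Lambda$. Then $\Lambda(D)(e-\theta\zeta)=a(D)e-N(D)u$, and $e-\theta\zeta\in\mathcal N^p$. $\square$

Write (1) and (5) together as $\dot\xi=\mathbf A\xi+\mathbf Bu$, with $\xi=\operatorname{col}(x,v,\zeta)$. Let $\mathcal R$ be the reachable subspace of $(\mathbf A,\mathbf B)$, and define the $\mathbf A$-invariant subspace
$$\mathcal W=\mathcal R+\operatorname{span}\{\mathbf A^j(\Lambda\mu)(\mathbf A)\xi(0):j\ge0\}.$$

**Lemma 6.** Let $u$ be exciting of order $\ell+n+d$. A row vector $w$ satisfies $w\xi\in\mathcal N$ if and only if $w\mathcal W=0$.

*Proof:* The polynomial $\varphi=\chi_A\mu_S\Lambda$ has degree $\ell+n+d$. It annihilates the block triangular matrix $\mathbf A$ and is a multiple of $\Lambda\mu$. If $w\xi\in\mathcal N$, then $\varphi(D)w\xi=0$. By (4) and excitation, $w(sI-\mathbf A)^{-1}\mathbf B=0$, that is, $w\mathcal R=0$.

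Thus both conditions imply $w\mathcal R=0$. In that case $w\xi(t)=we^{\mathbf At}\xi(0)$. This function belongs to $\mathcal N$ exactly when $we^{\mathbf At}(\Lambda\mu)(\mathbf A)\xi(0)\equiv0$. $\square$

The next result holds whatever the rank of $\Sigma$.

**Theorem 1.** Under Assumptions 1–2, let $\delta=0$ and $\mu\mid\mu_S$. Suppose that $u$ is exciting of order $\ell+n+d$ and that $J_\ell=0$. Then:

(i) For every continuation of $u$ beyond $T$, the solutions of (1) and (10) satisfy (11) for all $t\ge0$. The transfer matrix from $u$ to $e-C_\eta\eta$ is zero, and $C_\eta(sI-A_\eta)^{-1}B_\eta=G$.

(ii) $\pi(A_\eta,B_\eta)=\mu_v/\gcd(\mu_v,\mu)$.

*Proof:* Since $e-\theta\zeta\in\mathcal N^p$, Lemma 6 gives
$$Cx+Fv=\theta\zeta\quad\text{for all }\operatorname{col}(x,v,\zeta)\in\mathcal W. \tag{12}$$

Part (i). By (12), the output $e-\theta\zeta$ vanishes on $\mathcal R$. It is therefore independent of $u$ and analytic in $t$. So the identity $e-\theta\zeta=C_\eta e^{A_ot}\eta_0+\hat F\hat v$ extends from $[0,T]$ to all $t\ge0$, which proves (11). For zero initial states we have $e=\theta\zeta=C_\eta\eta$, and hence $\dot\eta=A_\eta\eta+B_\eta u$. This proves both statements about transfer matrices.

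Part (ii). We compute $\pi$ on $\mathcal W$, and then carry it to the coordinates $\zeta$ and $\eta$.

*Step 1.* The map $\xi\mapsto v$ intertwines $\mathbf A$ with $S$ and vanishes on $\mathcal R$. It sends $\mathcal W/\mathcal R$ onto the cyclic subspace generated by $(\Lambda\mu)(S)v(0)$. Since $\Lambda$ and $\mu_v$ are coprime, $S$ has characteristic polynomial $\mu'$ on that subspace. The kernel of this surjection lies in $\{v=0\}/\mathcal R$. There $\mathbf A$ is Hurwitz, because a stabilizable plant followed by a stable filter is stabilizable. Thus $\pi(\mathbf A|_{\mathcal W},\mathbf B)=\mu'$.

*Step 2.* Let $A_\zeta=A_f+E_\zeta\theta$, and define $H$ on $\mathcal W$ by $H\xi=\zeta$. By (12), $H\mathbf A=A_\zeta H$ and $H\mathbf B=B_\zeta$. On $\ker H$ we have $\zeta=0$ and $Cx+Fv=0$. So $\ker H$ is an unobservable invariant subspace of $(C_e,A_e)$, and $\mathbf A$ is Hurwitz on it.

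Let $\lambda$ be an eigenvalue of $A_\zeta$ modulo $\operatorname{im}H$. There is a complex vector $\psi\ne0$, orthogonal to $\operatorname{im}H$, with $\psi^*A_\zeta=\lambda\psi^*$. Lemma 6 gives $\ker\Sigma=(\operatorname{im}H)^\perp$, so $\theta\psi=0$ by (8). By (6),
$$2\operatorname{Re}\lambda\,\|\psi\|^2=2\operatorname{Re}(\psi^*A_f\psi)=-\|B_\zeta^T\psi\|^2-\|E_\zeta^T\psi\|^2 .$$
If $\operatorname{Re}\lambda\ge0$, then $\psi^*E_\zeta=0$. This gives $\psi^*A_f=\lambda\psi^*$ and $\lambda=-\alpha$, a contradiction. Lemma 4 now yields $\pi(A_\zeta,B_\zeta)=\mu'$.

*Step 3.* In (9), the realization on the right is controllable and the one on the left is observable. By realization theory there is a matrix $M$ with
$$MA_f=A_oM,\qquad M[B_\zeta\ \ E_\zeta]=[B_\eta\ \ L_\eta],\qquad C_\eta M=\theta .$$
Hence $MA_\zeta=A_\eta M$. On $\ker M$ we have $A_\zeta=A_f$, and modulo $\operatorname{im}M$ we have $A_\eta=A_o$. Both are Hurwitz, so Lemma 4 gives $\pi(A_\eta,B_\eta)=\mu'$. $\square$

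**Remark 1.** Part (ii) will be used twice. With $\mu=1$, it returns the unknown polynomial $\mu_v$, even if the plant is unstable or shares eigenvalues with $S$. With $\mu_v\mid\mu$, it shows that the auxiliary system is stabilizable. Other exact fits need not have this property, as observed in [11] and illustrated in Section VII.

### C. Noisy Data

Noise can change the rank of $\Sigma$, and the pseudoinverse is discontinuous under such changes. The penalty in (7) removes this discontinuity.

**Lemma 7.** Fix $\ell$ and $\mu$. Let $J_\ell,\theta,\eta_0,\hat F,\eta(T)$ be computed from exact data without penalty. Let tildes denote the results obtained from the record, the penalty $\delta>0$, and a monic polynomial $\tilde\mu=\mu+O(\delta)$ of the same degree. For sufficiently small $\delta$:

(i) $\tilde J_\ell\le\sqrt\delta$ if and only if $J_\ell=0$.

(ii) If $J_\ell=0$, then $\theta,\eta_0,\hat F$ and $\eta(T)$ change by $O(\delta)$.

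*Proof:* The entries of $e^{\mathcal At}b$ and $\hat v$ form a basis of $\mathcal N$ that depends smoothly on $\mu$. So $\tilde\Pi=\Pi+O(\delta)$. The filter (5) is bounded on $L_2[0,T]$, and therefore $\Pi\zeta$ and $\Pi e$ change by $O(\delta)$ in $L_2$.

Part (i). If $J_\ell=0$, using $\theta$ as a candidate gives $\tilde J_\ell=O(\delta)$. Conversely, if $\tilde J_\ell\le\sqrt\delta$, then $\|\tilde\theta\|_F\le\delta^{-1/4}$, and
$$\sqrt{J_\ell}\le\|\Pi(e-\tilde\theta\zeta)\|_{L_2}\le\delta^{1/4}+O(\delta)(1+\delta^{-1/4}).$$
For small $\delta$ this is impossible unless $J_\ell=0$.

Part (ii). Define operators on $L_2[0,T]$ by $\mathcal Zf=\int_0^T(\Pi\zeta)f\,dt$ and $\mathcal Yf=\int_0^T(\Pi e)f\,dt$. Then $\Sigma=\mathcal Z\mathcal Z^*$, $\Gamma=\mathcal Y\mathcal Z^*$ and $\mathcal Y=\theta\mathcal Z$. By (8), $\theta=\Xi\mathcal Z^*$ with $\Xi=\theta\Sigma^\dagger\mathcal Z$.

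Put $\Omega=\tilde{\mathcal Z}^*(\tilde\Sigma+\delta I)^{-1}$. Its norm is the maximum of $s/(s^2+\delta)$ over the singular values $s$ of $\tilde{\mathcal Z}$. By Weyl's inequality, each $s$ is either $O(\delta)$ or bounded away from zero. Thus $\Omega=O(1)$. Since $\tilde\theta=\tilde{\mathcal Y}\Omega$,
$$\tilde\theta-\theta=(\tilde{\mathcal Y}-\theta\tilde{\mathcal Z})\Omega-\delta\,\Xi\Omega-\Xi(\mathcal Z-\tilde{\mathcal Z})^*\,\delta(\tilde\Sigma+\delta I)^{-1}.$$
Each term is $O(\delta)$. The entries of $(\eta_0,\hat F)$ are the coordinates of $(I-\Pi)(e-\theta\zeta)$ in the above basis, so they also change by $O(\delta)$. Variation of constants in (10) gives the same for $\eta(T)$. $\square$

We also need a version of $\pi$ that tolerates perturbations. Let $\tau=1/\ln(1/\delta)$, with $\tau=0$ if $\delta=0$. For a pair $(A,B)$ with controllability matrix $\mathcal C$, let the orthonormal columns of $\Psi$ span the eigenspaces of $\mathcal C\mathcal C^T$ with eigenvalues at most $\tau$. Let $\pi_\delta(A,B)$ be the monic polynomial whose roots are the eigenvalues of $\Psi^TA\Psi$ with real part at least $-\tau$. Note that $\pi_0=\pi$.

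**Lemma 8.** If $(\tilde A,\tilde B)=(A,B)+O(\delta)$, then for sufficiently small $\delta$ the polynomial $\pi_\delta(\tilde A,\tilde B)$ has the same degree as $\pi(A,B)$ and differs from it by $O(\delta)$.

*Proof:* We have $\tau\to0$ and $\delta^{1/j}/\tau\to0$ for every $j\ge1$. So the first threshold selects exactly the eigenvalues that originate from $\ker\mathcal C\mathcal C^T$. Their spectral projection changes by $O(\delta)$. Since $\pi_\delta$ does not depend on the choice of basis, we may take $\tilde\Psi=\Psi+O(\delta)$, where $\Psi$ spans this kernel.

The eigenvalues of $\Psi^TA\Psi$ then move by $O(\delta^{1/j})$, where $j$ is its size. So the second threshold selects exactly those that originate in $\bar{\mathbb C}_+$. Finally, coprime monic factors depend smoothly on their product, because the Jacobian determinant of the multiplication map is their resultant up to sign. Hence the selected factor changes by $O(\delta)$. $\square$

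## IV. Main Results

### A. Control Law and Algorithm

We use the error-feedback law
$$\begin{aligned}u&=K_\eta\eta+K_z(z-W\eta),\\ \dot\eta&=A_o\eta+B_\eta u+L_\eta e,\\ \dot z&=G_1z+G_2e.\end{aligned} \tag{13}$$
The design parameters are $\alpha>0$, $Q,R>0$ and an integer $k\ge1$. Steps 3 and 4 below apply the forwarding construction of [11] to the auxiliary system (11).

**Algorithm 1.**

1. In Case K, set $\mu=\mu_S$. In Case U, solve (7) with $\mu=1$ for $\ell=1,2,\dots$ until $J_\ell\le\sqrt\delta$, and then set $\mu=\pi_\delta(A_\eta,B_\eta)$.
2. With this $\mu$, solve (7) for $\ell=1,2,\dots$ until $J_\ell\le\sqrt\delta$. Integrate (10) along the record to obtain $\eta(T)$.
3. Let $(G_1,G_2)$ be the internal model of $\mu^k$. Compute $K_\eta=\mathrm{VI}(A_\eta,B_\eta,C_\eta,Q)$ and put $A_K=A_\eta+B_\eta K_\eta$. Solve
$$WA_K-G_1W=G_2C_\eta. \tag{14}$$
Compute $K_z=\mathrm{VI}(G_1,-WB_\eta,I,I)$ and put $A_\sigma=G_1-WB_\eta K_z$.
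4. Solve for $Y$ and set $z(T)$ according to
$$Y\hat S=A_\sigma Y+(G_2-WL_\eta)\hat F,\qquad z(T)=W\eta(T)+Y\hat v(T). \tag{15}$$
5. Apply (13) for $t\ge T$.

### B. Stability and Regulation

**Theorem 2.** Under Assumptions 1–3, let $u$ be exciting of order $2(n+d)$, as is every input in Lemma 1. There is $\delta_*>0$, depending on the system, the experiment and the design parameters, such that the following hold for every record with $0\le\delta\le\delta_*$.

(i) Algorithm 1 is well defined, and Step 2 stops with $\ell\le n$.

(ii) The closed loop (1), (13) is exponentially stable when $v=0$.

(iii) There is a linear map $V$ on $\mathcal E$ such that $e-Vv\to0$ exponentially for all initial states with $v$ in $\mathcal E$. In Case K, $V=0$. In Case U, $V=O(\delta^k)$.

In particular, Problem 1 is solved in Case K for all $\delta\le\delta_*$, and in Case U for $\delta=0$.

*Proof:* *Parts (i) and (ii) for exact data.* In Case U, the first search stops with $\ell\le n+d$ by Lemma 5, and it returns $\mu_v$ by Theorem 1(ii). Thus $\mu=\mu_\star$ in both cases, and $\mu_v\mid\mu\mid\mu_S$. By Lemma 5, the second search stops with $\ell\le n$. By Theorem 1, $(A_\eta,B_\eta,C_\eta)$ is a stabilizable and observable realization of $G$. So $K_\eta$ exists, $A_K$ is Hurwitz, and (14) has a unique solution.

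Let $\lambda\in\bar{\mathbb C}_+$. In the Kalman decomposition of a stabilizable and detectable realization, the uncontrollable and unobservable diagonal blocks of $A-\lambda I$ are invertible. Eliminating them shows that the row-rank deficiency of the matrix in (2) equals that of a minimal realization. Hence the corresponding matrix of $(A_\eta,B_\eta,C_\eta)$ has full row rank at the roots of $\mu$. By Lemma 3(i), this realization augmented with $(G_1,G_2)$ is stabilizable.

Put $\nu=e-C_\eta\eta$, $\sigma=z-W\eta$ and $u'=u-K_\eta\eta$. By (14),
$$\begin{aligned}\dot\eta&=A_K\eta+B_\eta u'+L_\eta\nu,\\ \dot\sigma&=G_1\sigma-WB_\eta u'+(G_2-WL_\eta)\nu.\end{aligned} \tag{16}$$
For $\nu=0$, this is the augmented system after a feedback and a change of coordinates. Therefore $(G_1,-WB_\eta)$ is stabilizable. So $K_z$ exists, $A_\sigma$ is Hurwitz, and (15) has a unique solution.

Now let $v=0$, with arbitrary initial states. The cascade of the plant and the observer is stabilizable. By Theorem 1(i), its output $\nu$ vanishes on its reachable subspace. Thus $\nu$ decays exponentially for every input. In closed loop $u'=K_z\sigma$, so (16) shows that $\sigma$ and $\eta$ decay exponentially. Hence so do $z$, $u$ and $e$. Choose $L$ with $A-LC$ Hurwitz. Since $\dot x=(A-LC)x+Bu+Le$, the state $x$ also decays exponentially. The closed-loop matrix $A_c$ is therefore Hurwitz.

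*Parts (i) and (ii) for noisy data.* Only finitely many values of $\ell$ occur in the exact run. For small $\delta$, Lemma 7 shows that the first search stops at the same $\ell$ as in that run. Lemma 8 then gives $\mu=\mu_\star+O(\delta)$, with the correct degree. In Case K, $\mu=\mu_\star$ exactly. By Lemma 7 again, the second search stops at the same $\ell$ as in the exact run, and its results change by $O(\delta)$.

Stabilizability, detectability and unique solvability of a Sylvester equation are open conditions. The corresponding gains and solutions are smooth in the data. Consequently,
$$\text{the matrices in (13) and the states }\eta(T),z(T)\text{ change by }O(\delta). \tag{17}$$
In particular, $A_c$ remains Hurwitz.

*Part (iii).* Restrict the exosystem to $\mathcal E$, so that $\mu_\star(S)=0$. If $\mu_\star=1$, then $\mathcal E=\{0\}$ and part (ii) suffices. Otherwise write the closed loop as $\dot x_c=A_cx_c+B_cv$, with $x_c=\operatorname{col}(x,\eta,z)$. The equation $X_cS=A_cX_c+B_c$ has a unique solution, which by (17) is within $O(\delta)$ of its exact-data value. Moreover,
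$$x_c(t)=X_cv(t)+e^{A_c(t-T)}\big(x_c(T)-X_cv(T)\big). \tag{18}$$
Let $X$ and $Z$ be the $x$ and $z$ blocks of $X_c$, and let $V=CX+F$. Then $e-Vv\to0$ exponentially and $ZS=G_1Z+G_2V$. By Lemma 3(ii),
$$V=Z_1\,\mu(S)^k=Z_1\big((\mu-\mu_\star)(S)\big)^k .$$
This vanishes in Case K and is $O(\delta^k)$ in Case U. $\square$

**Remark 2.** Compared with Theorem 3 and Algorithms 3–4 of [9], Theorem 2 weakens observability to detectability and measures only $e$. It needs neither the plant order nor a waiting time for the transient, and it replaces the rank condition by an input chosen in advance. For $k=1$, the controller order is at most $pn+pd$, against $(m+p)n+pd$. In the comparison case of [9], where $n=m=5$, $p=1$ and $d=4$, the regression in Step 2 has at most 39 unknowns instead of 595.

**Remark 3.** For $\delta>0$, the proof uses the gains only through (17). The value iterations may therefore be stopped at accuracy $O(\delta)$. The threshold $\delta_*$ is not computed from the data, and it may be very small for short experiments or large $k$.

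## V. LQR Problem for the Original Plant

Let $Xv$ and $Uv$ be the closed-loop steady states of $x$ and $u$ given by (18). If $V=0$, they solve the regulator equations on $\mathcal E$:
$$XS=AX+BU+E,\qquad CX+F=0. \tag{19}$$
For $m=p$, this solution is unique by Assumption 3. For $m>p$, it is the solution selected by the controller. With $(X,U)$ fixed, consider the cost
$$\mathcal J=\int_T^\infty\big(|e|_Q+|u-Uv|_R\big)\,dt .$$
Let $P^*$ and $K^*$ be given by Lemma 2 for the true plant. By (3), the minimum of $\mathcal J$ over all inputs is $\mathcal J^*=|x(T)-Xv(T)|_{P^*}$. It is attained only by the full-information law
$$u=Uv+K^*(x-Xv). \tag{20}$$

**Theorem 3.** Under the hypotheses of Theorem 2, close the loop at time $T$ with the controller state given by Algorithm 1. For sufficiently small $\delta$:

(i) If $\delta=0$, then in both cases the applied input satisfies (20) for all $t\ge T$, and $\mathcal J=\mathcal J^*$.

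(ii) In Case K, $0\le\mathcal J-\mathcal J^*=O(\delta^2)$.

(iii) Let $(X^0,U^0)$ be the pair obtained from exact data. In both cases, there are $c,\gamma>0$, independent of $\delta$ and the recording error, such that for all $t\ge T$,
$$\|u-U^0v-K^*(x-X^0v)\|\le c\,\delta\,\big(e^{-\gamma(t-T)}+\|v(t)\|\big).$$

*Proof:* Part (i). By Theorem 1(i), $\nu=\hat F\hat v$ for all $t\ge T$. Hence (15) and (16) give $\sigma=Y\hat v$ in closed loop. Define $\hat X$ and $\hat U$ by
$$\hat X\hat S=A_K\hat X+B_\eta K_zY+L_\eta\hat F,\qquad\hat U=K_\eta\hat X+K_zY .$$
Put $\bar\eta=\eta-\hat X\hat v$ and $\bar u=u-\hat U\hat v$. By (11), for every input,
$$\dot{\bar\eta}=A_\eta\bar\eta+B_\eta\bar u,\qquad e=C_\eta\bar\eta+(C_\eta\hat X+\hat F)\hat v .$$

In closed loop $\bar u=K_\eta\bar\eta$, so $\bar\eta$ and $\bar u$ tend to zero. By Theorem 2 and (18), $e$ and $u-Uv$ also tend to zero. Thus $(C_\eta\hat X+\hat F)\hat v$ and $\hat U\hat v-Uv$ tend to zero. Both signals are annihilated by $\mu_\star(D)$, and the roots of $\mu_\star$ lie in $\bar{\mathbb C}_+$. So both vanish identically.

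It follows that $e=C_\eta\bar\eta$ and $u-Uv=\bar u$ for every input. Therefore $\mathcal J$ is also the LQR cost of $(A_\eta,B_\eta,C_\eta)$ from the state $\bar\eta(T)$. The applied input $\bar u=K_\eta\bar\eta$ minimizes this cost, so it coincides with (20).

Part (iii). The recording error does not affect $x(T)$ or $v(T)$. By (17), $A_c$, $X_c$ and $x_c(T)$ change by $O(\delta)$. Since the exact-data $A_c$ is Hurwitz, variation of constants shows that $e^{A_ct}$ changes by $O(\delta)e^{-\gamma t}$ for some $\gamma>0$. So the first term of (18) changes by $O(\delta)\|v(t)\|$, and the second by $O(\delta)e^{-\gamma(t-T)}$. The same estimates hold for the corresponding parts of $u$. The expression to be bounded is zero for exact data by part (i), which proves the claim.

Part (ii). In Case K, (19) holds for the controller obtained from the noisy record. By (3),
$$\mathcal J-\mathcal J^*=\int_T^\infty\big|(u-Uv)-K^*(x-Xv)\big|_R\,dt .$$
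The vector in the integrand is a linear function of the second term of (18) alone. It is zero for exact data. By (17) and the preceding estimate it is $O(\delta)e^{-\gamma(t-T)}$, so the integral is $O(\delta^2)$. $\square$

**Remark 4.** Theorem 3 holds for every disturbance matrix $E$. Its cost is that of [11], which, unlike the cost in [9], does not penalize the internal model. Part (i) gives the optimal recovery of [11] at the end of the experiment, without minimality, squareness, known order or known frequencies. Parts (ii) and (iii) extend it to small noise.

## VI. Limits of Data-Driven Regulation

In this section, a controller is any finite-dimensional linear time-invariant error feedback.

**Theorem 4.** (i) Suppose that $u$ fails to be exciting of some order. Take the exact data of any admissible system, and any controller. Then some admissible system with the same exosystem produces the same data and is not stabilized by this controller.

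(ii) For any $u$ and any $\delta>0$, the conclusion of (i) holds with "the same data" replaced by "data within $\delta$".

(iii) Let $m=p=1$ and fix $u$. In Case U, no rule that assigns a controller to each record and bound $\delta$ solves Problem 1 for every admissible system and all sufficiently small $\delta>0$. This holds even if the threshold may depend on the system and its initial state.

*Proof:* Part (i). Let $a(D)u=0$ with $a\ne0$. Choose $\lambda>0$ with $a(\lambda)\ne0$ and $\chi_A(\lambda)\mu_S(\lambda)\neq0$. Put $f=(s-\lambda)(s+1)^{\deg a}$. Let $(A_1,B_1,C_1)$ be the observer canonical realization of $a/f$, with state $x_1$. By (4), its zero-state response to $u$ is annihilated by $f(D)$ on $(0,T)$. That response is therefore a free response, and a suitable $x_1(0)$ gives $C_1x_1=0$ on $[0,T]$.

Append $\dot x_1=A_1x_1+B_1u$ to the plant, and add $\epsilon C_1x_1$ to the first component of $e$. The data are unchanged. By the choice of $\lambda$, the PBH test gives Assumption 1 for $\epsilon\ne0$. Assumption 3 holds at $\epsilon=0$, and hence for small $\epsilon$. At $\epsilon=0$, the closed loop has the eigenvalue $\lambda>0$. It therefore remains unstable for small $\epsilon\ne0$.

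Part (ii). Use the same construction with any constant row $a\ne0$ and $x_1(0)=0$. The data change by at most a constant times $|\epsilon|$.

Part (iii). Consider the admissible systems
$$\dot x=-x+u,\qquad x(0)=0,\qquad e=x+\cos\omega t,\qquad\omega\in[1,2].$$
Suppose that a rule has a threshold $\delta_*(\omega)>0$ for each $\omega$. Since $[1,2]$ is uncountable, some $\delta>0$ satisfies $\delta\le\delta_*(\omega)$ for infinitely many $\omega$. These frequencies accumulate at some $\omega_0$. For infinitely many of them, the exact data of $\omega_0$ form a record with error at most $\delta$.

The controller $\mathcal K(s)$ assigned to this record must regulate all those systems. Hence the rational function $(1-\mathcal K(s)/(s+1))^{-1}$ vanishes at infinitely many points $i\omega$. This is impossible, since it equals $1$ at infinity. $\square$

**Remark 5.** By Theorems 2 and 4(i), an input allows Problem 1 to be solved from exact data for all admissible systems if and only if it is exciting of every order. Part (ii) shows that no positive noise threshold is valid for all admissible systems. Part (iii) shows that, in Case U, no design can replace $V=O(\delta^k)$ by $V=0$.

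## VII. Example

The following example can be checked by hand. Let
$$\dot x=2x+u+v,\qquad\dot v=0,\qquad e=x,\qquad v(0)=v_0\ne0 .$$
Apply a unit step at $T/2$. Take exact data in Case U, with $\alpha=2$, $Q=5$, $R=1$ and $k=1$.

In Step 1, no exact fit exists for $\ell=1$. For $\ell=2$, the fit is $D(D-2)e=Du$. Its uncontrollable eigenvalue is $0$, so $\mu=s$. Step 2 stops at $\ell=1$ with
$$A_\eta=2,\quad B_\eta=\tfrac12,\quad L_\eta=2,\quad C_\eta=2,\quad\hat F=\tfrac12v_0,\quad 2\eta=x-\tfrac12v_0 .$$
Steps 3 and 4 give $K_\eta=-10$, $W=-2/3$, $K_z=-1$ and $Y=7v_0/2$. Thus, for $t\ge T$,
$$u=-10\eta-\tfrac72v_0=-5x-v_0 .$$
This is the law (20), with $K^*=-5$, $X=0$ and $U=-1$.

The identity (6) matters when the fit is not unique. Let the same plant be one channel of a decoupled two-channel plant whose other channel is minimal of order two. Then Step 2 needs $\ell=2$, and the exact fits for the first output correspond to
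$$\frac{s+\kappa}{(s-2)(s+\kappa)},\qquad\kappa\in\mathbb R .$$
In the companion coordinates of [9], the squared norm of this fit is $1+\kappa^2+(6-\kappa)^2+(4+2\kappa)^2$. It is least at $\kappa=-1/3$, which creates an unstable uncontrollable mode at $1/3$. In the coordinates (5), the squared norm is $[4+\kappa^2+4(6-\kappa)^2+(4+2\kappa)^2]/32$. It is least at $\kappa=16/9$, so the extra mode is stable, in agreement with Theorem 1.

## VIII. Conclusions

For stabilizable, detectable and non-resonant plants, one exact record with $m$ independent input jumps determines a regulator for the excited exosystem modes. Neither the plant order nor the exosystem has to be known, and the regulator attains the full-information optimal cost for its steady state. Under sufficiently small recording noise, regulation remains exact and the excess cost is $O(\delta^2)$ when the minimal polynomial is known. Otherwise the steady-state error gain is $O(\delta^k)$. By Theorem 4, a noise threshold computable from the data would require further prior information about the plant, and we leave this question open.

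## References

[1] T. Bian and Z.-P. Jiang, "Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design," *Automatica*, vol. 71, pp. 348–360, 2016.

[2] S. A. A. Rizvi and Z. Lin, "Reinforcement learning-based linear quadratic regulation of continuous-time systems using dynamic output feedback," *IEEE Trans. Cybern.*, vol. 50, no. 11, pp. 4670–4679, 2020.

[3] L. Lin, H. Lin and J. Huang, "A new approach to the data-driven output-based LQR problem of continuous-time linear systems," arXiv:2509.18819, 2025.

[4] Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

[5] Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu, "A new approach of state parametrization for data-driven output feedback LQR," arXiv:2612.30533, 2026.

[6] H. Gao, A. Bosso, L. Wang, D. Saussié and B. Yi, "Input-output data-driven stabilization of continuous-time linear MIMO systems," arXiv:2511.06524, 2025.

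[7] A. Bosso et al., "Data-driven stabilization of continuous-time LTI systems from noisy input-output data," arXiv:2511.11417, 2025.

[8] M. Wakaiki, "Data-driven stabilization of continuous-time systems with noisy input-output data," arXiv:2602.02992, 2026.

[9] H. Lin and J. Huang, "Data-driven output-based approach to the output regulation problem of unknown linear systems via value iteration," arXiv:2601.02748, 2026.

[10] A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano and A. R. Teel, "Data-driven control of continuous-time LTI systems via non-minimal realizations," *IEEE Trans. Autom. Control*, vol. 71, no. 9, pp. 5649–5664, 2026.

[11] N. T. Dinh, A. Peregudin, O. Borisov and A. Zhivitskii, "Optimal output regulation from input-output data via controller-state reset," arXiv:2612.46625.

[12] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

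[13] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Autom. Control*, vol. 36, no. 5, pp. 551–562, 1991.

[14] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

[15] R. Kumaresan, "On the zeros of the linear prediction-error filter for deterministic signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, no. 1, pp. 217–220, 1983.

[16] "Ensuring stability of non-minimal modes in input-output data-driven representation," arXiv:2512.01238, 2025.

[17] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, no. 3, pp. 486–505, 1977.

[18] V. Kučera, "A contribution to matrix quadratic equations," *IEEE Trans. Autom. Control*, vol. 17, no. 3, pp. 344–347, 1972.

[19] F. M. Callier, J. Winkin and J. L. Willems, "Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction," *Int. J. Control*, vol. 59, no. 4, pp. 983–1000, 1994.

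[20] J. Huang, *Nonlinear Output Regulation: Theory and Applications*, SIAM, 2004.
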